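# When the PCA Cone Can Be Narrowed: A Sharp Negentropy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a spike model with finitely many separated spikes, equal noise eigenvalues, and i.i.d. standardized scores with a finite fourth moment. If $n\to\infty$, $d/n\to\infty$ and $d/(n\lambda_j)\to c\in(0,\infty)$, the $j$th sample eigenvector approaches a cone of angle $\arctan\sqrt c$ around its target. We ask whether another estimator can do better when the score law $F$ is known and non-Gaussian, and the eigenvector matrix belongs to a known family of at most $e^{bnd}$ candidates. For the worst such family, the PCA cone is asymptotically minimax if and only if $b\ge D$, where $D$ is the relative entropy of $F$ with respect to $N(0,1)$. As $b\downarrow0$, the optimal angle tends to $\arctan\sqrt{c/\mathcal I}$, where $\mathcal I$ is the Fisher information of $F$. If $\mathcal I<\infty$ and $b<D$, the attainable improvement is of order $D-b$, with explicit constants in both directions.

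**Key words:** conical behavior, Fisher information, minimax lower bound, negentropy, PCA, spike model.

## 1 Introduction

Shen, Shen, Zhu and Marron (2016) study principal component analysis (PCA) for data $X=U\Lambda^{1/2}Z$, where $Z$ has i.i.d. entries. Their Theorem 5.1 shows that, when $d/(n\lambda_j)\to c$, the angle between the $j$th sample and population eigenvectors converges to $\arctan\sqrt c$. The limit does not depend on the law of the entries. Since PCA is rotation equivariant, their proofs can set $U=I$.

For other estimators, the reduction to $U=I$ is not harmless. When non-Gaussian noise is independent along *known* axes, an entrywise transformation improves on PCA by a factor equal to the Fisher information. See Lesieur, Krzakala and Zdeborová (2015) and Perry, Wein, Bandeira and Moitra (2018). The closest results are those of Montanari, Ruan and Yan (2018), on minimax denoising and singular vector angles, and of Jung, Chung and Lee (2021), on detection. Both assume known noise axes and $d\asymp n$. At the other extreme, if $U$ is Haar distributed, invariance confines the information about $u_j$ to the span of the data.

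This paper determines how much must be known about $U$ to guarantee that the cone can be narrowed. We measure this knowledge by the logarithm of the number of candidates for $U$. The critical order is $nd$, and the critical constant is the negentropy of the scores.

To our knowledge, this question has not been treated before. Cai, Li and Ma (2021) relate minimax rates to metric entropy, and Montanari and Wu (2022) find exact limits when $d/n\to\infty$. Both concern Gaussian noise and prior information about the *signal*. In our setting the spike directions may be completely unrestricted, and the improvement comes from partial knowledge of the *noise* eigenvectors.

**Example 1.1.** Take $c_1,c_2,c_3=0.2,\,0.4,\,1$, as in the simulations of Shen et al. (2016). The PCA angles are $24.1^\circ$, $32.3^\circ$ and $45^\circ$.

- For Laplace scores, $\mathcal I=2$ and $D=\frac12\log(\pi/e)\approx0.072$. Every family of $e^{o(nd)}$ candidates permits the angles $17.5^\circ$, $24.1^\circ$ and $35.3^\circ$. Every family of $e^{0.07nd}$ candidates permits a strict improvement on PCA. For each spike, some family of at most $e^{0.08nd}$ candidates permits none.
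- For uniform scores, $\mathcal I=\infty$ and $D=\frac12\log(\pi e/6)\approx0.176$. Every family of $e^{o(nd)}$ candidates permits consistent estimation. For each spike, some family of at most $e^{0.18nd}$ candidates makes PCA optimal.

The remaining sections are arranged as follows.

- Section 2 gives the assumptions and notation.
- Section 3 states the results and discusses their scope.
- Section 4 constructs the families that give the lower bound.
- Section 5 constructs the estimators that give the upper bounds.
- Section 6 proves the lemmas used in Sections 4 and 5.

## 2 Assumptions and notation

We observe $X=[X_1,\dots,X_n]=U\Lambda^{1/2}Z$, where $U=[u_1,\dots,u_d]\in O(d)$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, and $Z=[z_1,\dots,z_n]$ is $d\times n$.

$\mathcal A1$. The entries of $Z$ are i.i.d. from a fixed non-Gaussian law $F$ with mean zero, variance one and a finite fourth moment.

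$\mathcal A2$. The number $m$ of spikes is fixed, and $\lambda_{m+1}=\dots=\lambda_d=1$. As $n\to\infty$, we have $d/n\to\infty$ and $d/(n\lambda_l)\to c_l$, where $0<c_1<\dots<c_m<\infty$.

Fix $j\le m$, and write $c=c_j$ and
$$\kappa(t)=\frac{ct}{1+ct}.$$
Thus $\kappa(t)$ is the squared sine of $\arctan\sqrt{ct}$, and the squared sine risk of PCA tends to $\kappa(1)$. For $\mathcal U\subset O(d)$ and $b>0$, define
$$R(\mathcal U)=\inf_{\tilde u}\sup_{U\in\mathcal U}E\sin^2\mathrm{angle}\langle\tilde u,u_j\rangle,\qquad R_n(b)=\sup_{|\mathcal U|\le e^{bnd}}R(\mathcal U).$$
The estimator $\tilde u$ may use $F$, $\Lambda$ and $\mathcal U$. The zero vector is assigned the angle $90^\circ$.

Let $\gamma$ denote standard Gaussian measure in any dimension, and let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$. The *negentropy* of $F$ is $D=\mathrm{KL}(F\|\gamma)\in(0,\infty]$. Let $\mathcal G$ be the set of smooth functions $g$ on $\mathbb R$ that are constant outside a compact set and satisfy $\int e^g\,d\gamma=1$. The Donsker–Varadhan formula gives
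$$D=\sup_{g\in\mathcal G}E_Fg.\tag{2.1}$$

The *Fisher information* is
$$\mathcal I=\sup\big\{(E_F\psi')^2/E_F\psi^2:\ \psi\in C_c^\infty,\ E_F\psi^2>0\big\}.\tag{2.2}$$
It is finite exactly when $F$ has an absolutely continuous density $f$ with $\ell=-f'/f\in L^2(F)$, and then $\mathcal I=E_F\ell^2$ (Huber, 1981, Chapter 4). In that case $E\ell(z)=0$ and $Ez\ell(z)=1$ for $z\sim F$. We use the convention $1/\infty=0$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. If $Y$ is a $p\times k$ matrix with i.i.d. entries from $F$ and $k/p\to0$, then
$$\|Y^TY/p-I\|\xrightarrow{P}0.\tag{2.3}$$
Indeed, the extreme eigenvalues tend to $(1\pm\sqrt y)^2$ when $k/p\to y\in(0,1)$ (Bai and Yin, 1993). To get (2.3), add columns, use interlacing, and let $y\downarrow0$.

## 3 Growing sample size asymptotics

**Theorem 3.1 (Lower bound).** *Under $\mathcal A1$ and $\mathcal A2$, for every $b>0$,*
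$$\liminf_{n\to\infty}R_n(b)\ \ge\ \kappa\Big(1-\Big(1-\frac1{\mathcal I}\Big)\Big(1-\frac bD\Big)_+\Big).$$

**Theorem 3.2 (Upper bounds).** *Under $\mathcal A1$ and $\mathcal A2$, the following hold.*

*(a) If $\mathcal I<\infty$ and $0<b<D$, then*
$$\limsup_{n\to\infty}R_n(b)\le\kappa\Big(1-\frac{2(D-b)}{\mathcal I}\Big).$$

*(b) If $0<b<D$, then $\limsup_nR_n(b)\le\kappa(t)$ for some $t<1$ that depends only on $F$ and $b$.*

*(c) $\lim_{b\downarrow0}\limsup_nR_n(b)\le\kappa(1/\mathcal I)$.*

*Moreover, fix any sequence $\epsilon_n\to0$. These bounds remain true if $R_n(b)$ is replaced by the supremum of $R(\mathcal U)$ over all families $\mathcal U$ whose members lie within Frobenius distance $\epsilon_n\sqrt d$ of one set $\mathcal Q\subset O(d)$ with $|\mathcal Q|\le e^{bnd}$.*

Since PCA attains $\kappa(1)$, the two theorems give the threshold.

**Corollary 3.1.** *Under $\mathcal A1$ and $\mathcal A2$, for $b>0$,*
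$$R_n(b)\to\frac c{1+c}\quad\text{if and only if}\quad b\ge D.$$
*As $b\downarrow0$, both $\liminf_nR_n(b)$ and $\limsup_nR_n(b)$ tend to $c/(c+\mathcal I)$.*

**Remark 3.1.** Corollary 3.1 needs no smoothness of $F$. If $D<\infty$, Theorem 3.1 also shows that the value $c/(c+\mathcal I)$ cannot be guaranteed at any fixed $b>0$.

**Remark 3.2.** Suppose that $\mathcal I<\infty$ and $b<D$. The best guaranteed relative reduction of the squared tangent lies between
$$\frac{2(D-b)}{\mathcal I}\qquad\text{and}\qquad\frac{\mathcal I-1}{2D}\cdot\frac{2(D-b)}{\mathcal I}.$$
The factor $(\mathcal I-1)/(2D)$ is the ratio of the two sides of the Gaussian logarithmic Sobolev inequality for $F$, and it can be arbitrarily close to one.

To see this, let $F$ be the law of $(G+\xi)/\sqrt{1+t}$. Here $G\sim N(0,1)$, and $\xi$ is independent, equal to $\pm\sqrt{t/\epsilon}$ with probability $\epsilon/2$ each and to zero otherwise. Then $\mathcal I\le1+t$ and $D\ge\frac12\log(1+t)-H(\xi)$, where $H$ is Shannon entropy. Let $\epsilon\downarrow0$ and then $t\downarrow0$. Hence neither bound can be improved by a universal factor.

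**Remark 3.3.** The last part of Theorem 3.2 covers natural infinite families. Let $\mathcal V$ be either of the following sets of orthogonal matrices:

- those that are block diagonal with given blocks of size at most $t=o(n)$;
- those with at most $t$ nonzero entries in each column, where $t\log d=o(n)$.

Let $\mathcal U=\{TV:V\in\mathcal V,\ T\in O(d),\ \mathrm{rank}(T-I)\le2m\}$. Within $\mathcal U$, the spike directions form an arbitrary orthonormal $m$-tuple.

Each support pattern admits an $\epsilon\sqrt d$-net with at most $(3/\epsilon)^{td}$ points. One pattern suffices in the first case, and $d^{td}$ patterns suffice in the second. Also $\|TV-V\|_F\le2\sqrt{2m}$. Letting $\epsilon\to0$ slowly gives $\limsup_nR(\mathcal U)\le c/(c+\mathcal I)$.

**Remark 3.4.** The threshold concerns the worst family of a given size, and a particular large family may be easier. We do not determine the exact limit for $0<b<D$, and we do not treat fixed $n$. The estimators use $F$ and examine every candidate, so no computational efficiency is claimed.

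## 4 Proof of Theorem 3.1

The proof has two steps. We first give a continuous prior with large Bayes risk. We then replace it by a finite random sample.

We may assume that $D<\infty$, since otherwise $\mathcal I=\infty$ and the bound is zero. Then $F$ has a density $f$. We may also assume that $m=j=1$. Indeed, take the other spike directions to be fixed coordinate vectors. The corresponding rows of $X$ are then independent of the other rows and carry no information. Write $\lambda=\lambda_1$.

### 4.1 A prior on the eigenvector matrix

Fix $\rho\in(0,1)$ with $\rho D<b$, and set
$$\sigma^2=\rho+\frac{1-\rho}{\mathcal I},\qquad\alpha^2=\frac\rho{\sigma^2},\qquad\beta^2=1-\alpha^2=\frac{1-\rho}{\mathcal I\sigma^2}.$$
Split $\mathbb R^d=\mathbb R\oplus\mathbb R^p\oplus\mathbb R^q$, where $p=\lfloor\rho d\rfloor$. Let $e$ be the first coordinate vector of $\mathbb R^p$. Draw $\vartheta\sim N(0,I_q)$ and an independent Haar matrix $O\in O(p)$. Put
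$$\bar u=(0,\alpha e,\beta\vartheta/|\vartheta|),\qquad H=I-(e_1-\bar u)(e_1-\bar u)^T,\qquad U=\mathrm{diag}(1,O,I_q)H.$$
The reflection $H$ exchanges $e_1$ and $\bar u$, so $u_1=(0,\alpha Oe,\beta\vartheta/|\vartheta|)$. The prior thus hides the noise axes in a fraction $\rho$ of the coordinates. Denote the law of $U$ by $\mu$, and the density of $X$ given $U$ by $p_U$.

**Lemma 4.1.** *The Bayes risk under $\mu$ is at least $\kappa(\sigma^2)-o(1)$.*

**Lemma 4.2.** *For every $b'>\rho D$, there is a probability density $p_0$ on $\mathbb R^{d\times n}$ such that*
$$P_U\{p_U(X)>e^{b'nd}p_0(X)\}\to0,$$
*uniformly over the matrices $U$ constructed above.*

### 4.2 Reduction to a finite family

We use a matrix-valued form of the soft covering argument of Wyner (1975) and Han and Verdú (1993). Put $M_U(x)=u_1u_1^Tp_U(x)$. The Bayes risk of any prior $\nu$ equals
$$1-\int\Big\|\int M_U(x)\,d\nu(U)\Big\|\,dx.\tag{4.1}$$

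Choose $b'\in(\rho D,b)$, and let $M'_U=M_U1\{p_U\le e^{b'nd}p_0\}$. By Lemma 4.2, $\int\|M_U-M'_U\|_F\,dx=o(1)$ uniformly.

Let $\nu$ be the empirical measure of $n_*=\lfloor e^{bnd}\rfloor$ independent draws from $\mu$, and let $\bar p=\int p_U\,d\mu$. Note that $\|M'_U\|_F^2\le e^{b'nd}p_0p_U$. A variance bound at each $x$, followed by the Cauchy–Schwarz inequality, gives
$$E\int\Big\|\int M'_U(x)\,d(\nu-\mu)(U)\Big\|_Fdx\le\int\Big(\frac{e^{b'nd}p_0\bar p}{n_*}\Big)^{1/2}dx\le\Big(\frac{e^{b'nd}}{n_*}\Big)^{1/2}\to0.$$

By (4.1) and Lemma 4.1, some realization of $\nu$ has Bayes risk at least $\kappa(\sigma^2)-o(1)$. Its support has at most $e^{bnd}$ members, so $\liminf_nR_n(b)\ge\kappa(\sigma^2)$. Letting $\rho\uparrow\min(1,b/D)$ proves the theorem. ∎

## 5 Proof of Theorem 3.2

We learn a nonlinear correction from earlier observations and apply it to the PCA residuals of later ones. Parts (a) and (b) do not require identifying $U$.

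### 5.1 The estimator and three lemmas

Call a $C^1$ vector field $r:\mathbb R^d\to\mathbb R^d$ *$M$-regular* if, for all $x$ and all $t>0$,
$$|r(x)|\le M\sqrt d,\qquad\|\nabla r(x)\|\le M,\qquad E|r(x+t\zeta)-r(x)-t\nabla r(x)\zeta|^2\le M^2t^4d.\tag{5.1}$$
Fields act on matrices column by column. Let $N_0=Uz_0$, where $z_0\sim F^{\otimes d}$ is independent of the data. For a given field $r$, define
$$K_r=E\nabla r(N_0),\qquad\sigma^2(r)=d^{-1}E|N_0-r(N_0)+K_rN_0|^2.$$
These expectations are over $N_0$ only.

Fix $J\ge2$, and form $J$ consecutive blocks $X^{(1)},\dots,X^{(J)}$ of $k=\lfloor n/J\rfloor$ observations each. Let $\hat V_a$ contain the first $m$ right singular vectors of $X^{(a)}$, and let $\hat v_a$ be its $j$th column. Orient $\hat v_a$ to have a nonnegative inner product with the corresponding part of the $j$th right singular vector of $X$. Given fields $r_1,\dots,r_J$, we estimate $u_j$ by the direction of
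$$\hat\theta=J^{-1/2}\sum_{a=1}^J\Big\{X^{(a)}-r_a\big(X^{(a)}(I-\hat V_a\hat V_a^T)\big)\Big\}\hat v_a.\tag{5.2}$$
This is a one-step regression estimator in the spirit of Bickel (1975), with the sample scores as the design.

**Lemma 5.1.** *Fix $J$ and $M$. Suppose that each $r_a$ is $M$-regular and depends only on the blocks before block $a$. Then, uniformly in $U$ and in the fields,*
$$E\sin^2\mathrm{angle}\langle\hat\theta,u_j\rangle\le\kappa\Big(\frac1J\sum_{a=1}^JE\sigma^2(r_a)\Big)+o(1).$$

**Lemma 5.2.** *Let $r$ be $M$-regular, and put $\mathcal Sr(x)=x^Tr(x)-\mathrm{div}\,r(x)$. For every $t>0$,*
$$\sigma^2(tr)\le1-\frac{2t}dE\,\mathcal Sr(N_0)+4t^2M^2.$$
*If $\mathcal I<\infty$, then also*
$$\sigma^2(r/\mathcal I)\le1-\frac2{\mathcal Id}E\Big\{\mathcal Sr(N_0)-\frac12|r(N_0)|^2\Big\}.$$

The third lemma turns a likelihood ratio against the Gaussian law into a regular field. Its constants do not depend on $d$.

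**Lemma 5.3.** *Let $L\ge1$. Let $\Psi$ be smooth and bounded on $\mathbb R^d$, with*
$$|\nabla\Psi|\le L\sqrt d,\qquad\nabla^2\Psi\succeq-LI,\qquad\int e^\Psi d\gamma\le1.\tag{5.3}$$
*For $0<\tau\le1/(2L)$, there is a $(2/\tau^2)$-regular field $r$, determined by $\Psi$ and $\tau$, such that everywhere*
$$\mathcal Sr-\tfrac12|r|^2\ge\Psi-3\tau L^2d.$$

Below, $\mathcal Q$ is the finite set in the last part of Theorem 3.2, and $Q_0\in\mathcal Q$ satisfies $\|U-Q_0\|_F\le\epsilon_n\sqrt d$. Since $E|X_i-Uz_i|^2\le m\lambda_1$, we have, uniformly in $U$,
$$E|X_i-Uz_i|^2=o(d),\qquad E|Q_0^TX_i-z_i|^2=o(d).\tag{5.4}$$

### 5.2 Proof of parts (a) and (b)

Take $g\in\mathcal G$, and let $L=\max(1,\|g'\|_\infty,\|g''\|_\infty)$. For $Q\in\mathcal Q$, put $g_Q(x)=\sum_{l=1}^dg((Q^Tx)_l)$. Define probability weights on $\mathcal Q$ and associated potentials by
$$w_i(Q)\propto\exp\sum_{i'<i}g_Q(X_{i'}),\qquad\Psi_i(x)=\log\sum_{Q\in\mathcal Q}w_i(Q)e^{g_Q(x)}.$$

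Each $g_Q$ satisfies (5.3). The gradient of $\Psi_i$ is a weighted average of the $\nabla g_Q$. Its Hessian is a weighted average of the $\nabla^2g_Q$ plus a covariance matrix. Hence $\Psi_i$ satisfies (5.3). By convexity of the exponential, so does the average $\bar\Psi_a$ of the $\Psi_i$ over block $a$.

The telescoping identity for exponential weights (Cesa-Bianchi and Lugosi, 2006) gives, with $n'=(J-1)k$,
$$\sum_{i\le n'}\Psi_i(X_i)=\log\Big\{\frac1{|\mathcal Q|}\sum_{Q\in\mathcal Q}\exp\sum_{i\le n'}g_Q(X_i)\Big\}\ge\sum_{i\le n'}g_{Q_0}(X_i)-bnd.$$
The function $\Psi_i$ is independent of $z_i$. Thus (5.4) and the gradient bounds give $E\Psi_i(X_i)=E\Psi_i(N_0)+o(d)$ and $Eg_{Q_0}(X_i)=dE_Fg+o(d)$. It follows that
$$\frac1{Jd}\sum_{a=1}^{J-1}E\bar\Psi_a(N_0)\ge\Big(1-\frac1J\Big)E_Fg-b-o(1).$$

Set $r_1=0$, and obtain $r_{a+1}$ from $\bar\Psi_a$ by Lemma 5.3. Each field depends only on earlier blocks and is $M$-regular with $M=2/\tau^2$. Moreover,
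$$\frac1{Jd}\sum_{a=1}^JE\Big\{\mathcal Sr_a(N_0)-\frac12|r_a(N_0)|^2\Big\}\ge\delta-o(1),\tag{5.5}$$
where $\delta=(1-1/J)E_Fg-b-3\tau L^2$. By (2.1), we can choose $g$, then $J$, and then $\tau$, so that $\delta$ exceeds any given number below $D-b$.

For (a), use the fields $r_a/\mathcal I$ in (5.2). Lemmas 5.1 and 5.2 bound the risk by $\kappa(1-2\delta/\mathcal I)+o(1)$. Let $\delta\uparrow D-b$.

For (b), fix a choice with $\delta>0$, and use the fields $tr_a$ with $t=\delta/(4M^2)$. The same lemmas bound the risk by $\kappa(1-\delta^2/(4M^2))+o(1)$. ∎

### 5.3 Proof of part (c)

Fix $\eta>0$. By (2.2), there is $\psi\in C_c^\infty$ with $E_F\psi'=1$ and $E_F\psi^2\le1/\mathcal I+\eta$. Below, $C$ denotes constants that depend only on $F$ and $\psi$. Let $h=(\psi',\psi^2)$. For a $d\times k$ matrix $Y$, put
$$\mathrm{dev}(Y)=\frac1d\sum_{l=1}^d\Big|\frac1k\sum_{i=1}^kh(Y_{li})-E_Fh\Big|.$$
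This function is $C/\sqrt{kd}$-Lipschitz in the Frobenius norm.

Let $\hat Q$ minimize $\mathrm{dev}(Q^TX^{(1)})$ over $\mathcal Q$, and let $Z^{(1)}$ be the first block of $Z$. We have $E\,\mathrm{dev}(Z^{(1)})=O(k^{-1/2})$. Comparing $\hat Q$ with $Q_0$ and using (5.4), we obtain
$$E\,\mathrm{dev}(\hat Q^TUZ^{(1)})=o(1).\tag{5.6}$$

We now remove the dependence between $\hat Q$ and $Z^{(1)}$. Marton's (1996) inequality states that any law $P'$ can be coupled with a product law $P$ on $T$ coordinates so that the expected fraction of unequal coordinates is at most $\{\mathrm{KL}(P'\|P)/(2T)\}^{1/2}$.

Apply this to the law of $Z^{(1)}$ given $\hat Q$, whose relative entropy has mean at most $\log|\mathcal Q|$. We get a copy $Z^*$ of $Z^{(1)}$ that is independent of $\hat Q$. For large $n$, the two differ in an expected fraction at most $\sqrt{bJ}$ of their entries. The fourth moment assumption and the Cauchy–Schwarz inequality then give
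$$E\|Z^{(1)}-Z^*\|_F^2\le Ckd\,(bJ)^{1/4}.$$

Put $y=\hat Q^TN_0$ and $\omega_l=|E\{h(y_l)\mid\hat Q\}-E_Fh|$. By Jensen's inequality and (5.6),
$$\frac1d\sum_lE\omega_l\le E\,\mathrm{dev}(\hat Q^TUZ^*)\le C(bJ)^{1/8}+o(1).$$

Take $r_1=0$ and $r_a(x)=-\hat Q\psi(\hat Q^Tx)$ for $a\ge2$, with $\psi$ acting entrywise. By Taylor's theorem, these fields are $C$-regular. In the basis $\hat Q$, the $l$th coordinate of $N_0-r_a(N_0)+K_{r_a}N_0$ is
$$\psi(y_l)+\big[1-E\{\psi'(y_l)\mid\hat Q\}\big]y_l.$$
Its conditional second moment is at most $E_F\psi^2+C\omega_l$. Since $\sigma^2(0)=1$,
$$\frac1J\sum_aE\sigma^2(r_a)\le\frac1J+\frac1{\mathcal I}+\eta+C(bJ)^{1/8}+o(1).$$
Apply Lemma 5.1. Then let $b\downarrow0$, $J\to\infty$ and $\eta\downarrow0$, in that order. ∎

## 6 Proofs of the lemmas

### 6.1 Proof of Lemma 4.1

Let $Y=H\Lambda^{1/2}Z$, so that $X=\mathrm{diag}(1,O,I_q)Y$ and $O$ is independent of $(\vartheta,Y)$. Subscripts $[p]$ and $[q]$ denote the two large blocks of coordinates. The squared sine of the angle between $\tilde u$ and $u_1$ equals $\min_t|u_1-t\tilde u|^2$. It is therefore at least
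$$\alpha^2\sin^2\mathrm{angle}\langle\tilde u_{[p]},Oe\rangle+\beta^2\sin^2\mathrm{angle}\langle\tilde u_{[q]},\vartheta\rangle.$$
We show that each squared sine with a positive weight has mean at least $\kappa(\sigma^2)-o(1)$. In each case we may take the estimator to be a unit vector.

**Step 1: the rotated block.** Let $P$ project onto the column space of $Y_{[p]}$. Given $(X,Y)$, the vector $OPe$ is determined. The vector $O(I-P)e$ is uniform on a sphere in the orthogonal complement of the columns of $X_{[p]}$. Hence the conditional mean squared cosine of any estimator is at most $|Pe|^2+1/(p-n)$.

Let $y^T$ be the first row of $Y_{[p]}$, and let $B$ be the Gram matrix of the other rows. Those rows are rows of $Z$, so $\|B/p-I\|\to0$ in probability by (2.3). The row $y^T$ is $\alpha\sqrt\lambda$ times the first row of $Z$, plus a term of mean squared length at most $n$. Since $\lambda\to\infty$,
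$$y^TB^{-1}y\xrightarrow{P}\frac{\alpha^2}{\rho c}=\frac1{c\sigma^2},\qquad|Pe|^2=\frac{y^TB^{-1}y}{1+y^TB^{-1}y}\xrightarrow{P}1-\kappa(\sigma^2).$$
This gives the bound for the first block.

**Step 2: the unrotated block.** We may assume that $\mathcal I<\infty$, since otherwise $\beta=0$. Let a dot denote differentiation in one coordinate of $\vartheta$. The matrix $A=\dot H^TH$ is antisymmetric, with $|Ae_1|=|\dot{\bar u}|$ and $\|A\|_F^2=4|\dot{\bar u}|^2$. The score of $Y$ is
$$-\sum_{i=1}^n\ell(z_i)^T\tilde Az_i,\qquad\tilde A=\Lambda^{-1/2}A\Lambda^{1/2}.$$

The diagonal of $\tilde A$ vanishes. The derivative of the root density therefore involves only terms $x_{l'}\partial_l\prod_i\sqrt{f(x_i)}$ with $l\ne l'$, and these are square integrable. Thus the root density of $Y$ is continuously differentiable in $L^2$ for $\vartheta\neq0$. The variance of the score is
$$n\sum_{l\ne l'}\big(\mathcal I\tilde A_{ll'}^2+\tilde A_{ll'}\tilde A_{l'l}\big)\le n\mathcal I\|\tilde A\|_F^2\le n\mathcal I(\lambda+4)|\dot{\bar u}|^2,$$
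because $\tilde A_{ll'}\tilde A_{l'l}=-A_{ll'}^2$.

Summing $|\dot{\bar u}|^2$ over the coordinates of $\vartheta$ gives $\beta^2(q-1)/|\vartheta|^2$, and $E|\vartheta|^{-2}=1/(q-2)$. The prior mean $\mathcal T$ of the trace of the Fisher information matrix therefore satisfies
$$\frac{\mathcal T}q\le\frac{n\mathcal I(\lambda+4)\beta^2(q-1)}{q(q-2)}\to\frac1{c\sigma^2}.$$

We next follow Efroimovich (1979). Stam's inequality states that a density on $\mathbb R^q$ with finite variance and total Fisher information $\mathcal J$ has entropy at least $\frac q2\log(2\pi eq/\mathcal J)$; see Carlen (1991). The posterior density of $\vartheta$ has mean total Fisher information $q+\mathcal T$. The single point $\vartheta=0$ does not affect weak differentiability, since $q\ge3$. By Jensen's inequality, the mutual information satisfies
$$\mathrm{MI}(\vartheta;X)\le\mathrm{MI}(\vartheta;Y)\le\frac q2\log\Big(1+\frac{\mathcal T}q\Big).$$

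Let $\omega=\sin^2\mathrm{angle}\langle\tilde u_{[q]},\vartheta\rangle$. If $\vartheta$ were independent of $X$, then $\omega$ would have the $\mathrm{Beta}(\frac{q-1}2,\frac12)$ law, under which $E\omega^{-(q-2)/2}=O(\sqrt q)$. The Donsker–Varadhan inequality thus yields
$$\frac{q-2}2E\log\frac1\omega\le\mathrm{MI}(\vartheta;X)+O(\log q).$$
Hence $E\omega\ge\exp(E\log\omega)\ge\kappa(\sigma^2)-o(1)$. ∎

### 6.2 Proof of Lemma 4.2

By (2.1), choose $g\in\mathcal G$ with $D-(1-\rho)E_Fg<b'$. Let $\phi$ be the $N(0,1)$ density. Under $p_0$, let the entries be independent, with density $\phi e^g$ in the last $q$ rows and density $\phi$ elsewhere. Then
$$\log\frac{p_U(X)}{p_0(X)}=\sum_{l,i}\log\frac f\phi(Z_{li})+\frac{\|X\|_F^2-\|Z\|_F^2}2-\frac n2\log\lambda-\sum_{l>d-q}\sum_ig(X_{li}).$$

The second term is $O_P(n\lambda)=O_P(d)$, and the third is nonpositive for large $n$. Also $E\|X_{[q]}-Z_{[q]}\|_F^2=O(n\lambda)$. Since $g$ is Lipschitz, replacing $X$ by $Z$ in the last sum changes it by $O_P(d\sqrt n)$. These bounds are uniform in $U$. By the law of large numbers, the log ratio is at most $nd\{D-(1-\rho)E_Fg+o_P(1)\}$. ∎

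### 6.3 Proof of Lemma 5.1

Let $s_i\in\mathbb R^m$ contain the first $m$ entries of $z_i$. Replace these entries by fresh copies to obtain $z_i'$, and put $N_i=Uz_i'$. Then the $s_i$ and the $N_i$ are all independent.

In Steps 1–3 we consider one block, condition on the earlier blocks, and drop the block index. Thus $X$ and $N=[N_1,\dots,N_k]$ are $d\times k$, the field $r$ is fixed, and $K=K_r$. Put
$$\varepsilon=k^{-1/2},\qquad V=\varepsilon[s_1,\dots,s_k]^T,\qquad v=Ve_j,\qquad\Theta=\big[\sqrt{k\lambda_1}\,u_1,\dots,\sqrt{k\lambda_m}\,u_m\big].$$
All error terms below are uniform in $U$ and $r$.

**Step 1: the sample scores.** We have
$$X=\Theta V^T+N-\Delta,\qquad X^TX=V\Theta^T\Theta V^T+d(I+\Xi).$$
Here $E\|\Delta\|_F^2=mk=o(d)$, and $d(I+\Xi)$ is the Gram matrix of the last $d-m$ rows of $Z$ in the block. In particular, $\Xi$ is a function of $N$.

By (2.3), $\|\Xi\|=o_P(1)$ and $\|N\|+\|X\|=O_P(\sqrt d)$. Moreover $V^TV\to I$ in probability, and $\Theta^T\Theta/d\to\mathrm{diag}\{1/(Jc_l)\}$, whose entries are distinct. By eigenvector perturbation, $\|\hat V-V\|=o_P(1)$ for suitable column signs, which we use until Step 4.

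Put $\tilde N=N(I-VV^T)$. Then
$$X(I-\hat V\hat V^T)-\tilde N=X(VV^T-\hat V\hat V^T)+\Theta(I-V^TV)V^T-\Delta(I-VV^T).$$
The first two terms have bounded rank, so the right side has Frobenius norm $o_P(\sqrt d)$. Also $\|\tilde N-N\|_F=O_P(\sqrt d)$. Since $r$ is $M$-Lipschitz,
$$\begin{aligned}X\hat v&=\Theta e_j+Nv+o_P(\sqrt d),\\ r\big(X(I-\hat V\hat V^T)\big)\hat v&=r(\tilde N)v+r(N)(\hat v-v)+o_P(\sqrt d).\end{aligned}\tag{6.1}$$

**Step 2: $r(N)(\hat v-v)=o_P(\sqrt d)$.** The eigenvector equation reads $(\nu I-\Xi)\hat v=Va$, where $a=\Theta^T\Theta V^T\hat v/d$. In probability, $\nu\to1/(Jc)$ and $a/\nu\to e_j$. With probability tending to one,
$$\hat v-v=V(a/\nu-e_j)+\sum_{t\ge1}\nu^{-t-1}\Xi^tVa.$$
Since $V$ is independent of $N$, for each integer $t\ge0$,
$$E\big\{\|r(N)\Xi^tV\|_F^2\mid N\big\}=\frac mk\|r(N)\Xi^t\|_F^2\le mM^2d\,\|\Xi\|^{2t}.$$

The case $t=0$ handles the first term. For the series, put $\nu_0=1/(2Jc)$, so that $\nu\ge\nu_0$ with probability tending to one. On the event $\|\Xi\|\le\nu_0/2$, the sum $\sum_{t\ge1}\nu_0^{-t-1}\|r(N)\Xi^tV\|_F$ has conditional mean $O(\|\Xi\|\sqrt d)$. This proves the claim.

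**Step 3: linearization.** We show that
$$r(\tilde N)v=r(N)v-KNv+o_P(\sqrt d).\tag{6.2}$$
Let $W=NV=\varepsilon\sum_iN_is_i^T$. Then $r(\tilde N)v-r(N)v+KNv=k^{-1}\sum_i\xi_i(W)$, where, for a $d\times m$ matrix $A$,
$$\xi_i(A)=\varepsilon^{-1}s_{ij}\{r(N_i-\varepsilon As_i)-r(N_i)\}+KAe_j.$$
The map $\xi_i$ vanishes at zero and is $M(1+|s_i|^2)$-Lipschitz.

Put $W_i=W-\varepsilon N_is_i^T$, which is independent of $(N_i,s_i)$. Then $E|\xi_i(W)-\xi_i(W_i)|=O(\varepsilon\sqrt d)$ and $E|\xi_i(W_i)|^2=O(d)$. By exchangeability, (6.2) follows once we show that
$$E\,\xi_1(W_1)^T\xi_2(W_2)=o(d).\tag{6.3}$$

Let $W_{12}=\varepsilon\sum_{i\ge3}N_is_i^T$. Given $s_3,\dots,s_k$, the rows of $U^TW_{12}$ are i.i.d. vectors in $\mathbb R^m$. In probability, their covariance tends to $I$ and $\varepsilon\max_i|s_i|\to0$. By Lindeberg's theorem, their quadratic Wasserstein distance from $N(0,I_m)$ tends to zero in probability. The squared distance is at most $2(m+k^{-1}\sum_i|s_i|^2)$, which is uniformly integrable, so its mean also tends to zero.

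Coupling row by row and multiplying by $U$, we obtain a standard Gaussian $d\times m$ matrix $\Gamma$ with $E\|W_{12}-\Gamma\|_F^2=o(d)$. The pair $(W_{12},\Gamma)$ is independent of $(N_1,s_1,N_2,s_2)$. The Lipschitz bound gives $E|\xi_i(W_i)-\xi_i(\Gamma)|^2=o(d)$ for $i=1,2$. Given $\Gamma$, the vectors $\xi_1(\Gamma)$ and $\xi_2(\Gamma)$ are i.i.d. The left side of (6.3) therefore equals
$$E\big|E\{\xi_1(\Gamma)\mid\Gamma\}\big|^2+o(d).$$

Since $Es_{1j}s_1=e_j$,
$$E\{\xi_1(\Gamma)\mid\Gamma\}=\varepsilon^{-1}E\big[s_{1j}\{r(N_1-\varepsilon\Gamma s_1)-r(N_1)+\varepsilon\nabla r(N_1)\Gamma s_1\}\mid\Gamma\big].$$
Apply Minkowski's inequality and (5.1) with $t=\varepsilon|s_1|$. The $L^2$ norm of this vector is at most $M\varepsilon\sqrt d\,E|s_1|^3=o(\sqrt d)$. This proves (6.3).

**Step 4: combining the blocks.** The singular vector approximation of Step 1 also applies to the whole sample. Hence, with probability tending to one, the orientations in (5.2) agree with those used above up to one common sign. By (6.1), Step 2 and (6.2),
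$$\pm\hat\theta=\theta+\frac1{\sqrt{Jk}}\sum_{a=1}^J\ \sum_{i\in\text{block }a}s_{ij}\{N_i-r_a(N_i)+K_{r_a}N_i\}+o_P(\sqrt d),$$
where $\theta=\sqrt{Jk\lambda_j}\,u_j$ and $|\theta|^2/d\to1/c$.

The summands are martingale differences. The middle term thus has mean zero and mean squared length $d\bar\sigma^2$, where $\bar\sigma^2=J^{-1}\sum_aE\sigma^2(r_a)\le(1+2M)^2$. For every real $t$, the squared sine is at most $\min\{1,|t\hat\theta-\theta|^2/|\theta|^2\}$. Taking $t=\pm(1+c\bar\sigma^2)^{-1}$, with the sign above, bounds the risk by
$$(1-|t|)^2+t^2c\bar\sigma^2+o(1)=\kappa(\bar\sigma^2)+o(1).\qquad∎$$

### 6.4 Proof of Lemma 5.2

Put $\tilde r=r(N_0)-K_rN_0$. Since $EN_0N_0^T=I$, we have $EN_0^T\tilde r=E\,\mathcal Sr(N_0)$. Therefore
$$d\,\sigma^2(tr)=d-2tE\,\mathcal Sr(N_0)+t^2E|\tilde r|^2.$$
The first bound follows from $E|\tilde r|^2\le4M^2d$.

For the second bound, it suffices to show that $E|\tilde r|^2\le\mathcal IE|r(N_0)|^2$. Regard one coordinate of $r(N_0)$ as a function $\varphi$ of $z_0=(y_1,\dots,y_d)$. By integration by parts, the same coordinate of $\tilde r$ is
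$$\varphi-\sum_lE\{\varphi\,\ell(y_l)\}\,y_l.$$
The planes $\mathrm{span}\{y_l,\ell(y_l)\}$ are mutually orthogonal in $L^2$, and this linear map is the identity on their orthogonal complement. On the $l$th plane it is the projection along $y_l$ onto $\ell(y_l)^\perp$. That projection has norm
$$\frac{\|y_l\|_2\,\|\ell(y_l)\|_2}{E\,y_l\ell(y_l)}=\sqrt{\mathcal I}.$$
Summing over the coordinates of $r$ completes the proof. ∎

### 6.5 Proof of Lemma 5.3

**Step 1: a ground state.** Let $\mathcal L=\mathrm{div}\,\nabla-x^T\nabla$ be the Ornstein–Uhlenbeck generator. The operator $\mathcal H=-\mathcal L-\Psi/2$ on $L^2(\gamma)$ has compact resolvent and a positivity improving semigroup. Its lowest eigenvalue $\mu_0$ is thus simple, with a smooth, strictly positive eigenfunction $h$. Normalize $h$ so that $\int h^2d\gamma=1$.

The entropy inequality, (5.3) and the logarithmic Sobolev inequality of Gross (1975) give
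$$\int\Psi h^2d\gamma\le\int h^2\log h^2\,d\gamma\le2\int|\nabla h|^2d\gamma.$$
Hence $\mu_0\ge0$. The function $S=2\log h$ then satisfies
$$\mathcal S(\nabla S)-\tfrac12|\nabla S|^2=\Psi+2\mu_0\ge\Psi.\tag{6.4}$$

Let $(Y_s)$ be the Ornstein–Uhlenbeck process started at zero. By the Feynman–Kac formula,
$$S_t(x):=2\log(e^{-t\mathcal H}1)(x)=2\log E\exp\Big\{\frac12\int_0^t\Psi(e^{-s}x+Y_s)\,ds\Big\}.$$
By (5.3), $S_t$ is $L\sqrt d$-Lipschitz. By Hölder's inequality, $S_t+L|x|^2/2$ is convex.

As $t\to\infty$, $e^{t\mu_0}e^{-t\mathcal H}1$ converges in $L^2(\gamma)$ to a positive multiple of $h$. Along a subsequence, $S_t+2t\mu_0$ therefore converges almost everywhere to $S$ plus a constant. By equicontinuity, it converges everywhere. Consequently,
$$|\nabla S|\le L\sqrt d,\qquad\nabla^2S\succeq-LI.$$

**Step 2: a Lipschitz field.** We use the gradient of the inf-convolution of $S$, a standard regularization (see Lasry and Lions, 1986). The map $y\mapsto x=y+\tau\nabla S(y)$ is the gradient of a strongly convex function, so it is a diffeomorphism of $\mathbb R^d$. Put $r_0(x)=\nabla S(y)$.

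Each eigenvalue $\eta\ge-L$ of $\nabla^2S(y)$ gives the eigenvalue $\eta/(1+\tau\eta)$ of the symmetric matrix $\nabla r_0(x)$. This number is at most $\eta$, and its absolute value is at most $1/\tau$. Thus $r_0$ is $(1/\tau)$-Lipschitz and $\mathrm{div}\,r_0(x)\le\mathrm{div}\,\nabla S(y)$. Also $x^Tr_0(x)\ge y^T\nabla S(y)$. By (6.4),
$$\mathcal Sr_0(x)-\tfrac12|r_0(x)|^2\ge\Psi(y)\ge\Psi(x)-\tau L^2d.\tag{6.5}$$

**Step 3: smoothing.** Put $r(x)=Er_0(x+\tau\zeta)$, and average (6.5) at the point $x+\tau\zeta$. We have
$$|r(x)|^2\le E|r_0(x+\tau\zeta)|^2,\qquad|E\zeta^Tr_0(x+\tau\zeta)|\le Ld,\qquad E\Psi(x+\tau\zeta)\ge\Psi(x)-\tau Ld.$$
These give $\mathcal Sr-\frac12|r|^2\ge\Psi-3\tau L^2d$.

The first two conditions in (5.1) are inherited from $r_0$. For the third, note that
$$\nabla r(x)=\tau^{-1}E\,r_0(x+\tau\zeta)\zeta^T,\qquad Er(x+t\zeta)=Er_0\big(x+\sqrt{\tau^2+t^2}\,\zeta\big).$$
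Bessel's inequality and the Lipschitz bound for $r_0$ now yield
$$\|\nabla r(x)-\nabla r(x')\|_F\le\frac{|x-x'|}{\tau^2},\qquad|Er(x+t\zeta)-r(x)|\le\frac{t^2\sqrt d}{2\tau^2}.$$
Finally, apply the Gaussian Poincaré inequality to each coordinate of $r(x+t\zeta)-r(x)-t\nabla r(x)\zeta$. The mean squared length of this vector is at most
$$\frac{t^4d}{4\tau^4}+t^2E\|\nabla r(x+t\zeta)-\nabla r(x)\|_F^2\le\frac{5t^4d}{4\tau^4}.$$
Hence $r$ is $(2/\tau^2)$-regular. ∎
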